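\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vms}{V_{\mathrm{ms}}}
\newcommand{\Xms}{X_{\mathrm{ms}}}
\newcommand{\Vf}{V_{\mathrm{f}}}
\newcommand{\Kt}{\widetilde K}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

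\title{Optimal-order multiscale approximation\\ of differential Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Galerkin approximations of the differential Riccati equation of a linear quadratic regulator problem. The state solves a diffusion equation whose coefficient is symmetric, bounded and uniformly elliptic, but otherwise arbitrary. Errors are measured in the $L^2$ operator norm, against a fine-scale finite element solution. For bounded data and the localized orthogonal decomposition with mesh size $H$, the known bound at time $t$ is of size $H^2(\log H^{-1}+t^{-1})$. We improve it to $H^2+H^3t^{-3/2}$, with a constant independent of the time horizon, when the number of patch layers is a sufficiently large multiple of $\log H^{-1}$. Without terminal cost, the method has order $2+c+\min\{0,b,c\}$ for inputs and outputs of smoothness $b,c\in(-1,1]$. This reaches order three, and it covers Neumann boundary control and algebraic Riccati equations. For outputs of any Sobolev smoothness $c>0$, again without terminal cost and under mild mesh conditions, an enriched space of dimension $O(H^{-d})$ attains the same formula. Finally, we show that on sufficiently fine reference meshes these orders are the best possible for spaces of this dimension that are chosen independently of the input and output operators.
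\end{abstract}

\section{Introduction}
A linear quadratic regulator (LQR) problem asks for an input $u$ that keeps the output $\Cc x$ of the system
\[
  \dot x=\Ac x+\Bc u,\qquad x(0)=x_0,
\]
small at a moderate control effort. Over a horizon of length $t$, the quantity to be minimized is
\begin{equation}\label{eq:cost}
  \int_0^t\big(\norm{\Cc x(r)}^2+\norm{u(r)}^2\big)\dd r+(\Gc x(t),x(t)).
\end{equation}
The minimum equals $(X(t)x_0,x_0)$, where $X$ solves the differential Riccati equation (DRE)
\begin{equation}\label{eq:DRE}
  \dot X=\Ac^*X+X\Ac+\Cc^*\Cc-X\Bc\Bc^*X,\qquad X(0)=\Gc,
\end{equation}
and $X$ also determines the optimal feedback \cite{BDDM,LT}.

We are interested in $\Ac=\nabla\cdot\kappa\nabla$, with a coefficient $\kappa$ that may vary on arbitrarily small scales. Standard finite elements must then resolve $\kappa$, which is particularly costly when the unknown is an operator. The localized orthogonal decomposition (LOD) \cite{MP14,HM} avoids this by building a coarse space from local fine-scale problems. M{\aa}lqvist, Persson and Stillfjord \cite{MPS} applied it to \eqref{eq:DRE}. For bounded $\Bc$, $\Cc$ and $\Gc$, they proved that the LOD solution $\Xms$ and the fine-scale reference solution $X_h$ satisfy
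\begin{equation}\label{eq:old}
  \norm{X_h(t)-\Xms(t)}_{\Lc(L^2)}\le C_TH^2\big(\log H^{-1}+t^{-1}\big),\qquad 0<t\le T,
\end{equation}
regardless of the oscillations of $\kappa$. They left open the convergence in this norm for boundary control, and the analysis of algebraic Riccati equations.

For finite elements and regular coefficients, a bound of the form \eqref{eq:old} is due to Kroller and Kunisch \cite{KK}. It is still the spatial estimate in the recent fully discrete analysis \cite{HSA}, where Remark~2.6 notes that the logarithm can be removed under additional assumptions on the data and the spaces. Burns and Cheung \cite{BC} obtain optimal finite element orders, including higher ones, in a setting of compact operators. Rates for algebraic equations with unbounded inputs are found in \cite{Las,LT}. These finite element rates rest on elliptic regularity and are not uniform in $\kappa$. For linear parabolic equations with rough coefficients, LOD has order two for nonsmooth initial data \cite{MP18}, and an enriched LOD has arbitrary order for well-prepared, compatible data \cite{KKMW}. The latter result does not apply directly to \eqref{eq:DRE}, where the functions in the range of $\Cc^*$ act as initial data and are in general not compatible.

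Our main result, Theorem~\ref{thm:main}, concerns the method of \cite{MPS}, with a sufficiently large constant in the patch size $k\sim\log H^{-1}$. For bounded data it gives
\begin{equation}\label{eq:new}
  \norm{X_h(t)-\Xms(t)}_{\Lc(L^2)}\le C\big(H^2+\norm{\Gc}\min\{1,H^2/t\}^{3/2}\big),\qquad 0<t<\infty.
\end{equation}
Thus the logarithm disappears, the singular term gains an order, and the constant does not depend on the horizon. The theorem also treats operators $\Bc$ and $\Cc^*$ whose ranges have smoothness $b,c\in(-1,1]$, where negative values correspond to unbounded operators. For $\Gc=0$, the order is
\begin{equation}\label{eq:order}
  \pi(b,c):=2+c+\min\{0,b,c\},
\end{equation}
without logarithmic factors. In particular, the unmodified LOD has order three if $\Gc=0$, $b\ge0$ and $c=1$.

We prove two further results for $\Gc=0$, under mild conditions on the meshes. If $\Cc^*$ maps into $H^c(\Omega)$, for any $c>0$, then an enriched space of dimension $O(H^{-d})$ attains the order \eqref{eq:order}. No boundary or compatibility conditions are required (Theorem~\ref{thm:high}). Conversely, if the reference mesh is fine enough, no space of this dimension chosen independently of $\Bc$ and $\Cc$ has a better order (Theorem~\ref{thm:lower}).

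Like \cite{KK}, we work with the control problem rather than the Riccati equation. We expand the optimal cost around the reference optimal trajectory, so that no Gr\"onwall argument is needed. The logarithm in \eqref{eq:old} comes from integrating the semigroup error $H^2/t$. We show that for LOD this error is in fact bounded by a multiple of $(H^2/t)^{3/2}$, which is integrable at infinity.

The paper is organized as follows. Section~\ref{sec:setting} states the assumptions and Section~\ref{sec:space} describes the discretization. The main theorem is proved in Section~\ref{sec:errors}. Section~\ref{sec:high} constructs the higher-order spaces, and Section~\ref{sec:lower} contains the lower bounds. Applications and remaining questions are collected in Section~\ref{sec:general}.

\section{Setting}\label{sec:setting}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded Lipschitz polytope, and let $\Gamma_D\subset\partial\Omega$ be closed and of positive surface measure. We set
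\[
  V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\},\qquad a(v,w)=\int_\Omega\kappa\nabla v\cdot\nabla w,
\]
and $\langle\Ac v,w\rangle=-a(v,w)$. The inputs and outputs lie in real separable Hilbert spaces $U$ and $Z$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner products and norms of $L^2=L^2(\Omega)$, $U$ and $Z$, and also $\norm{\cdot}$ for the induced operator norms.

\begin{assumption}\label{ass:basic}
The coefficient $\kappa\in L^\infty(\Omega;\R^{d\times d})$ is symmetric, with eigenvalues in $[\alpha,\beta]\subset(0,\infty)$ almost everywhere. Moreover, $\Bc\in\Lc(U,V')$, $\Cc\in\Lc(V,Z)$, and $\Gc\in\Lc(L^2)$ is self-adjoint and nonnegative.
\end{assumption}

This assumption is in force throughout. The usual self-adjoint weights $\mathcal Q\ge0$ and $\mathcal R>0$, with $\mathcal R^{-1}$ bounded, are included by replacing $\Cc$ with $\mathcal Q^{1/2}\Cc$ and $\Bc$ with $\Bc\mathcal R^{-1/2}$. The LQR problems analyzed in \cite{MPS} are those with $\Gamma_D=\partial\Omega$, $\Bc\in\Lc(U,L^2)$ and $\Cc\in\Lc(L^2,Z)$.

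\section{Spatial discretization}\label{sec:space}
Let $\Tc_H$ be a shape-regular, quasi-uniform simplicial mesh of size $H\le1$ that resolves $\Gamma_D$. Let $\Tc_h$ be a shape-regular mesh of size $h\le H/2$, obtained from $\Tc_H$ by at least one uniform refinement and possibly further refinements. The corresponding spaces of continuous piecewise affine functions are $V_H\subset V_h\subset V$. The $L^2$-projection onto a subspace $W$ is denoted by $P_W$, and we abbreviate $P_h=P_{V_h}$ and $P_H=P_{V_H}$.

Define $A\colon V_h\to V_h$ and $\Bc_h\colon U\to V_h$ by $(Av,w)=a(v,w)$ and $(\Bc_hu,w)=\langle\Bc u,w\rangle$ for $w\in V_h$. Let $\Cc_h$ and $\Gc_h$ be the restrictions of $\Cc$ and $P_h\Gc$ to $V_h$. Adjoints on $V_h$ refer to the $L^2$ inner product. By Friedrichs' inequality, the smallest eigenvalue $\lambda_1$ of $A$ has a positive lower bound depending only on $\alpha$, $\Omega$ and $\Gamma_D$.

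For a subspace $W\subset V_h$, put $A_W=P_WAP_W$. The Galerkin approximation $X_W=P_WX_WP_W$ solves
\begin{equation}\label{eq:DREW}
  \dot X_W=-A_WX_W-X_WA_W+P_W\Cc_h^*\Cc_hP_W-X_W\Bc_h\Bc_h^*X_W,\qquad X_W(0)=P_W\Gc P_W.
\end{equation}
By standard LQR theory \cite{BDDM}, $X_W(t)$ is self-adjoint, and $(X_W(t)x_0,x_0)$ is the minimum of \eqref{eq:cost} over $u\in L^2(0,t;U)$ subject to
\[
  \dot x+A_Wx=P_W\Bc_hu,\qquad x(0)=P_Wx_0.
\]
The reference solution is $X_h:=X_{V_h}$. All these operators vanish on $V_h^\perp$, so their $\Lc(L^2)$-norms can be computed on $V_h$.

\subsection{Smoothness of the data}\label{sec:smooth}
On $V_h$ we use the norms $\norm{v}_j=\norm{A^{j/2}v}$, $j=-1,0,1$. Intermediate smoothness is measured by real interpolation norms. We set $|f|_0=\norm f$ and, for $0<|s|\le1$ and $j=\operatorname{sign}s$,
\[
  |f|_s=\sup_{\rho>0}\,\rho^{-s}\inf_{g\in V_h}\big(\norm{f-g}+\rho^{j}\norm{g}_j\big).
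\]
For a linear map $F$ from a Hilbert space $Y$ to $V_h$, let $|F|_s=\sup_{\norm y=1}|Fy|_s$.

The choices $g=0$ and $g=f$ show that
\begin{equation}\label{eq:mult}
  |f|_s\le\norm f^{1-|s|}\norm f_j^{|s|}.
\end{equation}
If a seminorm $\Phi$ on $V_h$ satisfies $\Phi(f)\le M_0\norm f$ and $\Phi(f)\le M_1\norm f_j$, then the choice $\rho^j=M_1/M_0$ gives
\begin{equation}\label{eq:interp}
  \Phi(f)\le M_0^{1-|s|}M_1^{|s|}\,|f|_s.
\end{equation}
In particular, $\norm f_{-1}\le C|f|_s$ for all $s$, and $\norm f\le C|f|_s$ for $s\ge0$, where $C$ depends only on the lower bound for $\lambda_1$. Taking $\Phi(f)=|(f,v)|$, we also get
\begin{equation}\label{eq:adjoint}
  \norm{F^*v}\le|F|_s\norm v^{1-|s|}\norm v_{-j}^{|s|},\qquad v\in V_h.
\end{equation}

\begin{assumption}\label{ass:smooth}
There are $b,c\in(-1,1]$ and $M>0$ such that $|\Bc_h|_b\le M$, $|\Cc_h^*|_c\le M$ and $\norm\Gc\le M$.
\end{assumption}

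With $b=c=0$, this holds uniformly in $h$ and $\kappa$ whenever $\Bc\in\Lc(U,L^2)$ and $\Cc\in\Lc(L^2,Z)$.

For $s<0$, the infimum in the definition of $|f|_s$ equals $\sup_v(f,v)/\max\{\norm v,\rho\norm v_1\}$ by duality. Hence $|F|_s$ is exactly the best constant in \eqref{eq:adjoint}. The trace inequality $\norm v_{L^2(\partial\Omega)}^2\le C\norm v\norm v_1$ therefore shows that Neumann control and boundary observation in $L^2(\partial\Omega)$ have $b=-1/2$ and $c=-1/2$, respectively.

For $s>0$, suppose that
\begin{equation}\label{eq:stable}
  \norm{\nabla P_hv}\le C_{\mathrm{st}}\norm{\nabla v},\qquad v\in V.
\end{equation}
This holds on quasi-uniform meshes and on many graded ones \cite{BY}. Then $|P_hf|_s$ is bounded, uniformly in $h$, by a multiple of the norm of $f$ in $(L^2,V)_{s,\infty}$. This covers $f\in V$ with $s=1$, and $f\in H^s(\Omega)=(L^2,H_0^1)_{s,2}$ with $0<s<1/2$. It also covers the characteristic function of a Lipschitz domain $\omega\subset\Omega$ with $s=1/2$, as one sees by approximating it with $\min\{1,\rho^{-1}\operatorname{dist}(\cdot,\R^d\setminus\omega)\}$.

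\subsection{Localized orthogonal decomposition}
We use the same space as \cite{MPS}. Let $I_Hv=\sum_i\frac{(v,\varphi_i)}{(1,\varphi_i)}\varphi_i$ be the weighted Cl\'ement interpolant, where $\{\varphi_i\}$ is the nodal basis of $V_H$. It satisfies
\begin{equation}\label{eq:clement}
  \norm{v-I_Hv}\le C_IH\norm{\nabla v},\qquad v\in V_h,
\end{equation}
and its kernel $\Vf\subset V_h$ is the $L^2$-orthogonal complement of $V_H$ in $V_h$.

For $K\in\Tc_H$, let $\Vf^{K,k}$ consist of the functions in $\Vf$ that vanish outside the patch formed by $K$ and $k$ surrounding layers of elements. For $v\in V_H$, define $Q_k^Kv\in\Vf^{K,k}$ by
\[
  a(Q_k^Kv,w)=\int_K\kappa\nabla v\cdot\nabla w,\qquad w\in\Vf^{K,k}.
\]
With $Q_k=\sum_KQ_k^K$, the multiscale space is $\Vms=(I-Q_k)V_H$, and $\Xms:=X_{\Vms}$. Without localization one obtains $Q_\infty$, the $a$-orthogonal projection onto $\Vf$. By \cite[Lemma~3.6]{HM}, there are $C$ and $\theta\in(0,1)$, depending only on $\alpha$, $\beta$, the domain and the mesh regularity, such that
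\begin{equation}\label{eq:decay}
  \norm{\nabla(Q_\infty-Q_k)v}\le Ck^{d/2}\theta^k\norm{\nabla v},\qquad v\in V_H.
\end{equation}

The only property of a space $W$ that our analysis needs is
\begin{equation}\label{eq:J}
  \inf_{w\in W}\norm{A^{-1}f-w}_1\le C_0H^2\norm f_1,\qquad f\in V_h.
\end{equation}
That LOD gains an order for right-hand sides in $H^1$ is well known and goes back to \cite{MP14}. We include the short proof.

\begin{lemma}\label{lem:LOD}
There is a $k_0$, depending only on $\alpha$, $\beta$, the domain and the mesh regularity, such that $W=\Vms$ satisfies \eqref{eq:J} with $C_0=1+C_I^2/\alpha$ whenever $k\ge k_0\log(2/H)$.
\end{lemma}
\begin{proof}
Let $u=A^{-1}f$, $v=P_Hu$ and $u_{\mathrm f}=Q_\infty u$. Since $u-v\in\Vf$, we have $u=(I-Q_\infty)v+u_{\mathrm f}$. As $u_{\mathrm f}\perp V_H$ and $I_Hu_{\mathrm f}=0$, \eqref{eq:clement} gives
\[
  \norm{u_{\mathrm f}}_1^2=(f,u_{\mathrm f})=(f-I_Hf,u_{\mathrm f}-I_Hu_{\mathrm f})\le C_I^2\alpha^{-1}H^2\norm f_1\norm{u_{\mathrm f}}_1.
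\]
The projection $P_H$ is $H^1$-stable and $\norm u_1\le\lambda_1^{-1}\norm f_1$. So \eqref{eq:decay} yields $\norm{(Q_\infty-Q_k)v}_1\le Ck^{d/2}\theta^k\norm f_1\le H^2\norm f_1$ if $k_0$ is large enough. Now take $w=(I-Q_k)v$.
\end{proof}

\section{Error analysis}\label{sec:errors}
In this section, $W\subset V_h$ is any subspace that satisfies \eqref{eq:J}. We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on $C_0$, $M$, the smoothness indices and the lower bound for $\lambda_1$. In particular, $C$ never depends on $t$, $h$ or $H$.

\subsection{Preliminaries}
The semigroup error and its Laplace transform are
\[
  \delta(r)=\e^{-rA}-\e^{-rA_W}P_W,\qquad \hat\delta(z)=(z+A)^{-1}-(z+A_W)^{-1}P_W.
\]
We estimate them by the classical resolvent technique \cite[Chapter~6]{Th}, complexifying the spaces where needed. Let $\Sigma=\{z\ne0:|\arg z|\le3\pi/4\}$, and set
\[
  a_z(v,w)=a(v,w)+z(v,w),\qquad \norm v_{[z]}^2=\norm v_1^2+|z|\norm v^2.
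\]
For $z\in\Sigma$ and $\lambda\ge0$ we have $|z+\lambda|\ge(|z|+\lambda)/3$. Hence $|a_z(v,v)|\ge\frac13\norm v_{[z]}^2$, and the spectral theorem gives
\begin{equation}\label{eq:res}
  \norm{(z+A)^{-1}f}_{[z]}\le3\min\{\norm f_{-1},|z|^{-1/2}\norm f\}.
\end{equation}
The quality of $W$ for a given load $f\in V_h$ is measured by the seminorm
\[
  \eps(f)=\sup_{z\in\Sigma}\,\inf_{w\in W}\norm{(z+A)^{-1}f-w}_{[z]}.
\]
For $F\colon Y\to V_h$ we put $\eps(F)=\sup_{\norm y=1}\eps(Fy)$.

\begin{lemma}\label{lem:res}
For $f,g\in V_h$, $z\in\Sigma$ and $s\in[-1,1]$,
\[
  |(\hat\delta(z)f,g)|\le3\,\eps(f)\eps(g)\qquad\text{and}\qquad\eps(f)\lesssim H^{1+s}|f|_s.
\]
\end{lemma}
\begin{proof}
The function $e=\hat\delta(z)f$ satisfies $a_z(e,w)=0$ for $w\in W$, so C\'ea's lemma gives $\norm e_{[z]}\le3\eps(f)$. The first bound follows from $(e,g)=a_z(e,(\bar z+A)^{-1}g-w)$ for all $w\in W$.

By \eqref{eq:interp}, it suffices to prove $\eps(f)\lesssim H^{1+j}\norm f_j$ for $j=-1,0,1$. The case $j=-1$ is contained in \eqref{eq:res}. Let $R_W$ be the $a$-orthogonal projection onto $W$, and let $D=(I-R_W)A^{-1}$. Then $(Df,g)=a(Df,Dg)$, so $D$ is self-adjoint and nonnegative in $L^2$. Condition \eqref{eq:J} reads $\norm{Df}_1\le C_0H^2\norm f_1$. The eigenvalues of $D$ are therefore at most $C_0H^2$, and $\norm{Df}_1^2=(Df,f)\le C_0H^2\norm f^2$. For $e=v-R_Wv$ we have $\norm e^2=a(e,De)$, and thus $\norm e\lesssim H\norm e_1$. With $u=(z+A)^{-1}f$, this gives
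\begin{equation}\label{eq:ritz}
  \norm{u-R_Wu}_{[z]}\lesssim(1+|z|^{1/2}H)\norm{u-R_Wu}_1.
\end{equation}
If $|z|\le H^{-2}$, we insert
\[
  \norm{u-R_Wu}_1=\norm{DAu}_1\lesssim H^{1+j}\norm{Au}_j\le3H^{1+j}\norm f_j,\qquad j=0,1.
\]
If $|z|>H^{-2}$, the case $j=0$ follows from \eqref{eq:res} with $w=0$. For $j=1$ we insert $\norm{u-R_Wu}_1\le\norm u_1\le3|z|^{-1}\norm f_1$ in \eqref{eq:ritz}.
\end{proof}

The second estimate of the next lemma sharpens the bound $CH^2/r$ used in \cite{MPS}. The doubling identity in its proof is a standard device for nonsmooth data \cite[Chapter~3]{Th}.

\begin{lemma}\label{lem:semi}
For $r>0$ and $f\in V_h$,
\begin{gather}
  r\norm{\delta(r)f}+\Big\lVert\int_0^r\delta(r')f\dd r'\Big\rVert\lesssim H\eps(f),\label{eq:semi1}\\
  \norm{\delta(r)}\lesssim\min\{1,H^2/r\}^{3/2}.\label{eq:semi2}
\end{gather}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:res} gives $\norm{\hat\delta(z)f}\lesssim H\eps(f)$ on $\Sigma$. Let $\Gamma$ be the boundary of $\{z\in\Sigma:|z|\ge1/r\}$. By Laplace inversion,
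\[
  \delta(r)=\frac1{2\pi\mathrm i}\int_\Gamma\e^{zr}\hat\delta(z)\dd z,\qquad
  \int_0^r\delta(r')\dd r'=\frac1{2\pi\mathrm i}\int_\Gamma\e^{zr}z^{-1}\hat\delta(z)\dd z.
\]
Since $\int_\Gamma|\e^{zr}|\,|\mathrm dz|\lesssim1/r$ and $|z|^{-1}\le r$ on $\Gamma$, we obtain \eqref{eq:semi1}.

Together with Lemma~\ref{lem:res} and $\norm{\e^{-rA}f}_1\le r^{-1/2}\norm f$, this shows that
\[
  \norm{\delta(r)}\lesssim H^2r^{-1},\qquad\norm{\delta(r)\e^{-rA}}\lesssim H^3r^{-3/2}.
\]
Squaring $\e^{-rA_W}P_W=\e^{-rA}-\delta(r)$ gives
\[
  \delta(2r)=\delta(r)\e^{-rA}+\big(\delta(r)\e^{-rA}\big)^*-\delta(r)^2.
\]
Hence $\norm{\delta(2r)}\lesssim(H^2/r)^{3/2}$ for $r\ge H^2$. For smaller times we use $\norm{\delta(r)}\le2$.
\end{proof}

We next integrate $\delta$ against trajectories. For $w\in H^1(0,t;V_h)$, let
\[
  \norm w_{\Ec}^2=\max_{0\le r\le t}\norm{w(r)}^2+\int_0^t\big(\norm{w}_1^2+\norm{\dot w}_{-1}^2\big)\dd r.
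\]
Testing $\dot w+Aw=f$ with $w$ gives the energy estimate
\begin{equation}\label{eq:energy}
  \norm w_{\Ec}^2\lesssim\norm{w(0)}^2+\int_0^t\norm f_{-1}^2\dd r.
\end{equation}

\begin{lemma}\label{lem:key}
Let $s\in(-1,1]$ and let $F\colon Y\to V_h$ satisfy $|F|_s\le M$. Define
\[
  \nu_s(F)=\begin{cases}H^{2+2s},&s\le0,\\ H\eps(F),&s>0.\end{cases}
\]
Then, for all $t>0$ and $w\in H^1(0,t;V_h)$,
\begin{gather}
  \int_0^\infty\norm{\delta(r)F}^2\dd r\lesssim\nu_s(F),\label{eq:key1}\\
  \Big\lVert\int_0^t\delta(r)FF^*w(r)\dd r\Big\rVert\lesssim\nu_s(F)\norm w_{\Ec}.\label{eq:key2}
\end{gather}
\end{lemma}
\begin{proof}
We may assume that $\norm w_\Ec=1$, and we write $y=F^*w$.

\emph{The case $s=0$.} By \eqref{eq:semi2}, the integrals of $\norm{\delta(r)}$ and $\norm{\delta(r)}^2$ over $(0,\infty)$ are both $\lesssim H^2$. Both claims follow.

\emph{The case $s=-\gamma<0$.} The dual norm of $(f,\cdot)$ on $(W,\norm\cdot_1)$ is at most $\norm f_{-1}$. The spectral theorem on $V_h$ and on $W$ thus gives $\norm{\delta(r)f}\le2r^{-1/2}\norm f_{-1}$. By \eqref{eq:interp}, $\norm{\delta(r)F}\lesssim r^{-\gamma/2}$. On the other hand, \eqref{eq:semi1} and Lemma~\ref{lem:res} give $\norm{\delta(r)F}\lesssim H^{2-\gamma}/r$. Therefore
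\[
  \norm{\delta(r)F}\lesssim H^{-\gamma}\min\{(r/H^2)^{-\gamma/2},(r/H^2)^{-1}\}.
\]
For $1<q\le2$, the $L^q(0,\infty)$-norm of the right-hand side is $C_{q,\gamma}H^{2/q-\gamma}$, which is finite because $\gamma<1$. The choice $q=2$ gives \eqref{eq:key1}. By \eqref{eq:adjoint}, $\norm y\lesssim\norm w^{1-\gamma}\norm w_1^\gamma$, so $\norm y_{L^{2/\gamma}(0,t;Y)}\lesssim1$. H\"older's inequality with $q=2/(2-\gamma)$ gives \eqref{eq:key2}.

\emph{The case $s>0$.} Write $\nu=H\eps(F)$. Now $\norm F\lesssim1$, so $\norm{\delta(r)F}\lesssim\min\{1,\nu/r\}$ by \eqref{eq:semi1}. This gives \eqref{eq:key1}. Since $\norm{w(r)-w(0)}_{-1}\le r^{1/2}$, \eqref{eq:adjoint} shows that $\norm{y(r)-y(0)}\lesssim r^{s/2}$. With $t_1=\min\{t,1\}$, we split the integral in \eqref{eq:key2} as
\[
  \int_0^{t_1}\delta(r)Fy(0)\dd r+\int_0^{t_1}\delta(r)F\big(y(r)-y(0)\big)\dd r+\int_{t_1}^t\delta(r)Fy(r)\dd r.
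\]
By \eqref{eq:semi1}, the first term is $\lesssim\nu$ and the second is $\lesssim\nu\int_0^1r^{s/2-1}\dd r$. The third is present only if $t>1$. It is then $\lesssim\nu\norm y_{L^2(0,t;Y)}\lesssim\nu$, by the Cauchy--Schwarz inequality and $\norm y\lesssim\norm w_1$.
\end{proof}

The nonlinearity is handled by an elementary perturbation bound for least-squares problems.

\begin{lemma}\label{lem:LS}
Let $T,T'$ be bounded operators between two real Hilbert spaces, and let $\psi,\psi'$ belong to the target space. Put $J(\psi,T)=\min_v(\norm{\psi+Tv}^2+\norm v^2)$. Let $u$ be the minimizer, $y=\psi+Tu$ and $e=\psi'+T'u$. Then $u=-T^*y$ and
\[
  -\norm{T'^*y}^2\le J(\psi+\psi',T+T')-J(\psi,T)-2(y,e)\le\norm e^2.
\]
\end{lemma}
\begin{proof}
The identity $u=-T^*y$ is the optimality condition. Using it, we find that the perturbed functional at $u+v$ equals
\[
  J(\psi,T)+2(y,e)+\norm{e+(T+T')v}^2+\norm{v+T'^*y}^2-\norm{T'^*y}^2.
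\]
The lower bound is immediate, and $v=0$ gives the upper bound.
\end{proof}

\subsection{The Riccati error}
We first give an estimate in terms of $\eps$, which is used again in Section~\ref{sec:high}.

\begin{proposition}\label{prop:abstract}
Let Assumption~\ref{ass:smooth} and \eqref{eq:J} hold. Then, for all $t>0$,
\[
  \norm{X_h(t)-X_W(t)}\lesssim\nu_c(\Cc_h^*)+\eps(\Bc_h)\eps(\Cc_h^*)+\norm\Gc\big(\nu_b(\Bc_h)+\min\{1,H^2/t\}^{3/2}\big).
\]
\end{proposition}
\begin{proof}
Abbreviate
\[
  \eta_1=\nu_c(\Cc_h^*),\qquad\eta_2=\eps(\Bc_h)\eps(\Cc_h^*),\qquad\eta_3=\nu_b(\Bc_h)+\min\{1,H^2/t\}^{3/2}.
\]
All three are $\lesssim1$ by Lemma~\ref{lem:res}. Since $X_h(t)-X_W(t)$ is self-adjoint, it suffices to bound its quadratic form at $x_0\in V_h$ with $\norm{x_0}=1$.

Let $E(r)=\e^{-rA}$ and let $*$ denote convolution over $(0,r)$. For $v\in L^2(0,t;U)$, define the following elements of $L^2(0,t;Z)\times V_h$:
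\[
  \psi=\big(\Cc_hEx_0,\;\Gc_h^{1/2}E(t)x_0\big),\qquad
  Tv=\big(\Cc_h(E*\Bc_hv),\;\Gc_h^{1/2}(E*\Bc_hv)(t)\big).
\]
Define $\psi'$ and $T'$ in the same way, with $-\delta$ in place of $E$. Then $(X_h(t)x_0,x_0)=J(\psi,T)$ and $(X_W(t)x_0,x_0)=J(\psi+\psi',T+T')$. In the notation of Lemma~\ref{lem:LS},
\begin{equation}\label{eq:three}
  \big|\big((X_h(t)-X_W(t))x_0,x_0\big)\big|\le2|(y,e)|+\norm e^2+\norm{T'^*y}^2.
\end{equation}

\emph{The optimal trajectory.} We have $y=(\Cc_hx,\Gc_h^{1/2}x(t))$, where $x$ is the optimal state of the reference problem. The relation $u=-T^*y$ reads $u=-\Bc_h^*p$, where
\[
  -\dot p+Ap=\Cc_h^*\Cc_hx,\qquad p(t)=\Gc_hx(t).
\]
Both $\Bc_h$ and $\Cc_h^*$ are bounded into $(V_h,\norm\cdot_{-1})$ with norms $\lesssim1$. Comparison with the zero input and \eqref{eq:energy} give $\norm y^2+\norm u^2\le\norm\psi^2\lesssim1$. Two more applications of \eqref{eq:energy} give $\norm x_\Ec\lesssim1$ and $\norm{p(t-\cdot)}_\Ec\lesssim1$.

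\emph{The perturbation.} Let $\Delta v=\Cc_h(\delta*\Bc_hv)$. Plancherel's theorem and Lemma~\ref{lem:res} bound its norm from $L^2(0,t;U)$ to $L^2(0,t;Z)$:
\[
  \norm\Delta\le\sup_{\xi\in\R\setminus\{0\}}\norm{\Cc_h\hat\delta(\mathrm i\xi)\Bc_h}\lesssim\eta_2.
\]
We have $e=-(\Cc_h\delta x_0+\Delta u,\;\Gc_h^{1/2}\zeta)$, where
\[
  \zeta=\delta(t)x_0-\int_0^t\delta(r)\Bc_h\Bc_h^*p(t-r)\dd r.
\]
By \eqref{eq:semi2} and \eqref{eq:key2}, $\norm\zeta\lesssim\eta_3$.

\emph{The terms in \eqref{eq:three}.} Since $\delta(r)$ is self-adjoint,
\[
  -(y,e)=\Big(\int_0^t\delta(r)\Cc_h^*\Cc_hx(r)\dd r,\;x_0\Big)+\int_0^t(\Cc_hx,\Delta u)\dd r+(\Gc_hx(t),\zeta).
\]
Thus $|(y,e)|\lesssim\eta_1+\eta_2+\norm\Gc\eta_3$ by \eqref{eq:key2}. From \eqref{eq:key1} we get $\norm e^2\lesssim\eta_1+\eta_2^2+\norm\Gc\eta_3^2$. Finally,
\[
  -T'^*y=\Delta^*\Cc_hx+\Bc_h^*\delta(t-\cdot)\Gc_hx(t),
\]
so \eqref{eq:key1} gives $\norm{T'^*y}^2\lesssim\eta_2^2+\norm\Gc^2\eta_3$. As $\eta_2,\eta_3,\norm\Gc\lesssim1$, the claim follows.
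\end{proof}

The main theorem is now a direct consequence.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:smooth} hold, and let $k\ge k_0\log(2/H)$ with $k_0$ from Lemma~\ref{lem:LOD}. Then, for all $t>0$,
\[
  \norm{X_h(t)-\Xms(t)}_{\Lc(L^2)}\le CH^{2+c+\min\{0,b,c\}}+C\norm\Gc\Big(H^{2+b+\min\{0,b\}}+\min\{1,H^2/t\}^{3/2}\Big).
\]
The constant $C$ depends only on $\Omega$, $\Gamma_D$, the regularity of $\Tc_H$, $\alpha$, $b$, $c$ and $M$. In particular, \eqref{eq:new} holds whenever $\Bc\in\Lc(U,L^2)$ and $\Cc\in\Lc(L^2,Z)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:LOD}, Proposition~\ref{prop:abstract} applies to $W=\Vms$. Lemma~\ref{lem:res} gives $\eps(\Bc_h)\eps(\Cc_h^*)\lesssim H^{2+b+c}$, and $\nu_s(F)\lesssim H^{2+s+\min\{0,s\}}$ whenever $|F|_s\le M$.
\end{proof}

\begin{remark}
For bounded data, the constant in \eqref{eq:new} does not depend on $\beta$. The contrast enters only through $k_0$.
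\end{remark}

\begin{remark}
Lemma~\ref{lem:LOD} makes the localization error $O(H^2)$ in the energy norm, whereas $O(H)$ is enough for \eqref{eq:old}. The patch size is still proportional to $\log H^{-1}$, with roughly twice the constant.
\end{remark}

\section{Higher-order spaces}\label{sec:high}
The order in Theorem~\ref{thm:main} is at most three. By Proposition~\ref{prop:abstract}, any further reduction of $\eps(\Cc_h^*)$ carries over to the Riccati equation when $\Gc=0$. We achieve such a reduction by applying powers of shifted resolvents to coarse piecewise polynomials.

The ingredients have earlier sources. Rational Krylov spaces are a standard tool for Riccati equations with low-rank data \cite{Sim}. Iterated local solves are used to build multiscale spaces in \cite{KKMW,CJLW}, and the expansion \eqref{eq:neumann} below is analogous to the one in \cite{KKMW}. Localization by a zeroth-order term appears in \cite{OZ}, and localization by Schwarz iterations in \cite{KY}. Here, shifts far above $H^{-2}$ are included in order to resolve the initial layers caused by incompatible data.

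\begin{assumption}\label{ass:mesh}
The stability bound \eqref{eq:stable} holds. Moreover, there are uniformly shape-regular and quasi-uniform meshes $\Tc_0=\Tc_H,\Tc_1,\dots,\Tc_L$, each a refinement of the next, with sizes $H_\ell\simeq2^\ell H$ and $H_L\simeq1$.
\end{assumption}

This holds if all meshes arise from one initial mesh by uniform refinement. From now on, hidden constants may depend on the domain, $\alpha$, $\beta$, $b$, $c$, $M$ and the mesh constants, but not otherwise on $\kappa$.

\subsection{Construction}
Fix $c>0$. Let $\Pb_\ell\subset L^2$ be the space of discontinuous piecewise polynomials of degree less than $\lceil c\rceil$ on $\Tc_\ell$, and let $\Pi_\ell$ be the $L^2$-projection onto it. The Poincar\'e and Bramble--Hilbert inequalities give
\begin{equation}\label{eq:poly}
  \norm{v-\Pi_\ell v}\le C_PH_\ell\norm v_1\quad(v\in V_h),\qquad
  \norm{f-\Pi_\ell f}\lesssim H_\ell^c\norm f_{H^c(\Omega)}.
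\end{equation}
Fix a level $\ell$ and put $\sigma_j=4^j(4C_PH_\ell)^{-2}$. For $\sigma\ge\sigma_0$, the operator $K_\sigma=\sigma(\sigma+A)^{-1}P_h$ is self-adjoint on $L^2$, with spectrum in $[0,1]$. It satisfies $\norm{K_\sigma f}_{[\sigma]}^2=\sigma(f,K_\sigma f)\le\sigma\norm f^2$.

To localize $K_\sigma$, let $\varphi_i$ be the hat functions of all vertices of $\Tc_\ell$. Let $V_i$ consist of the functions in $V_h$ that vanish outside $\operatorname{supp}\varphi_i$, and let $S_i$ be the $a_\sigma$-orthogonal projection onto $V_i$. We set
\[
  S=\frac1{d+1}\sum_iS_i,\qquad\Kt_\sigma=\big(I-(I-S)^n\big)K_\sigma=\sum_{l=0}^{n-1}(I-S)^lSK_\sigma.
\]
The function $S_iK_\sigma f$ solves $a_\sigma(S_iK_\sigma f,v)=\sigma(f,v)$ for $v\in V_i$. Hence $\Kt_\sigma f$ is computed from problems on vertex patches only, and its support exceeds that of $f$ by at most $n$ layers of $\Tc_\ell$.

\begin{lemma}\label{lem:schwarz}
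There is a $\vartheta\in(0,1)$, depending only on $\alpha$, $\beta$ and the mesh constants, such that for $\sigma\ge\sigma_0$ and $f\in L^2$,
\[
  \norm{\Kt_\sigma f}_{[\sigma]}\le\sigma^{1/2}\norm f,\qquad\norm{(K_\sigma-\Kt_\sigma)f}_{[\sigma]}\le\vartheta^n\sigma^{1/2}\norm f.
\]
\end{lemma}
\begin{proof}
Each simplex lies in $d+1$ vertex patches, so $\sum_i\norm{S_iv}_{[\sigma]}^2\le(d+1)\norm v_{[\sigma]}^2$. Given $v\in V_h$, let $v_i\in V_i$ be the nodal interpolant of $\varphi_iv$ on $\Tc_h$. Then $v=\sum_iv_i$. On piecewise quadratics, nodal interpolation is elementwise stable in the $L^2$-norm and in the $H^1$-seminorm. Therefore
\[
  \sum_i\norm{v_i}_{[\sigma]}^2\lesssim\norm v_1^2+(\sigma+H_\ell^{-2})\norm v^2\lesssim\norm v_{[\sigma]}^2.
\]
From $\norm v_{[\sigma]}^2=\sum_ia_\sigma(S_iv,v_i)$ we conclude that $\norm v_{[\sigma]}^2\lesssim\sum_i\norm{S_iv}_{[\sigma]}^2=(d+1)a_\sigma(Sv,v)$. Thus the $a_\sigma$-self-adjoint operator $I-S$ has its spectrum in $[0,\vartheta]$ for some $\vartheta<1$. Both bounds follow.
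\end{proof}

In particular, $\norm{\Kt_\sigma}\le1$ and $\norm{K_\sigma-\Kt_\sigma}\le\vartheta^n$. If $P$ is an orthogonal projection on $L^2$ (possibly the identity), a telescoping sum gives
\begin{equation}\label{eq:tele}
  \norm{(K_\sigma P)^iK_\sigma f-(\Kt_\sigma P)^i\Kt_\sigma f}_{[\sigma]}\le(i+1)\vartheta^n\sigma^{1/2}\norm f,\qquad i\ge0.
\end{equation}
For an integer $m\ge1$, we take $n=\lceil n_0(m+|\log H_\ell|)\rceil$ and define
\[
  \Kc_\ell(m)=\sum_{j=0}^{m-1}\sum_{i=1}^{2m}\Kt_{\sigma_j}^i\Pb_\ell\subset V_h.
\]
This space has dimension $\lesssim m^2H_\ell^{-d}$. It is spanned by functions that are supported within $2mn$ layers of a single element of $\Tc_\ell$.

\subsection{Error analysis}

\begin{lemma}\label{lem:krylov}
Let $\varrho=143/144$ and let the constant $n_0$ be sufficiently large. If $W\supset\Kc_\ell(m)$, then
\[
  \eps(P_hq)\lesssim\varrho^m\big(\norm{P_hq}_{-1}+H_\ell\norm q\big),\qquad q\in\Pb_\ell.
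\]
\end{lemma}
\begin{proof}
Let $z\in\Sigma$ and $u=(z+A)^{-1}P_hq$. For any $\sigma\ge\sigma_0$, with $K=K_\sigma$ and $\tau=1-z/\sigma$, we have
\begin{equation}\label{eq:fixed}
  u=K(q/\sigma+\tau u).
\end{equation}
We distinguish three ranges of $|z|$, and write $\Kt=\Kt_\sigma$.

\emph{The range $|z|\le\sigma_0$.} Take $\sigma=\sigma_0$, so that $|\tau|\le2$ and $\norm\cdot_{[z]}\le\norm\cdot_{[\sigma]}$. Let $P=I-\Pi_\ell$ and $g=q/\sigma+\tau\Pi_\ell u\in\Pb_\ell$. By \eqref{eq:res}, $\norm u_1\le3\norm{P_hq}_{-1}$, and hence $\norm g\lesssim\norm q$. Equation \eqref{eq:fixed} reads $u=Kg+\tau KPu$. Iterating it gives
\begin{equation}\label{eq:neumann}
  u=\sum_{i=0}^{m-1}(\tau KP)^iKg+(\tau KP)^mu.
\end{equation}
By \eqref{eq:poly} and the choice of $\sigma_0$,
\[
  \norm{\tau KPv}_{[\sigma]}\le2\sigma^{1/2}C_PH_\ell\norm v_1=\tfrac12\norm v_1,\qquad v\in V_h.
\]
So the last term in \eqref{eq:neumann} has $[\sigma]$-norm at most $3\cdot2^{-m}\norm{P_hq}_{-1}$. Let $w$ be the sum in \eqref{eq:neumann} with $\Kt$ in place of $K$. Since $\Kt Pv\in\Kt v+\Kt\Pb_\ell$, induction shows that $w\in\Kc_\ell(m)$. By \eqref{eq:tele}, the replacement changes the sum by $\lesssim4^m\vartheta^nH_\ell^{-1}\norm q$. This is $\lesssim2^{-m}H_\ell\norm q$ if $n_0$ is large.

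\emph{The range $\sigma_j\le|z|\le4\sigma_j$, $0\le j<m$.} Take $\sigma=\sigma_j$, so that $|\tau|\le5$ and $\norm\cdot_{[z]}\le2\norm\cdot_{[\sigma]}$. For $\xi\in[0,1]$, the number $1-\tau\xi=(1-\xi)+\xi z/\sigma$ has modulus in $[1/3,4]$. Hence $u=\sigma^{-1}K(I-\tau K)^{-1}q$. Consider the polynomial
\[
  p(\xi)=\frac{1-\bar\tau\xi}{16}\sum_{i=0}^{m-1}\Big(1-\frac{(1-\tau\xi)(1-\bar\tau\xi)}{16}\Big)^i.
\]
Its degree is at most $2m-1$, and the moduli of its coefficients sum to at most $C_1^m$ for an absolute constant $C_1$. On $[0,1]$,
\[
  |(1-\tau\xi)^{-1}-p(\xi)|=|1-\tau\xi|^{-1}\big(1-|1-\tau\xi|^2/16\big)^m\le3\varrho^m.
\]
The function $w=\sigma^{-1}\Kt p(\Kt)q$ belongs to $\Kc_\ell(m)$. By the spectral theorem for $K$ and \eqref{eq:tele} with $P=I$,
\[
  \norm{u-w}_{[\sigma]}\le\big(3\varrho^m+2mC_1^m\vartheta^n\big)\sigma^{-1/2}\norm q\lesssim\varrho^mH_\ell\norm q
\]
if $n_0$ is large.

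\emph{The range $|z|\ge4^m\sigma_0$.} Here \eqref{eq:res} gives $\norm u_{[z]}\lesssim2^{-m}H_\ell\norm q$, and we take $w=0$.
\end{proof}

Choose an integer $m_0$ with $\varrho^{m_0}\le2^{-2-c}$. We define a multilevel space and a single-level space by
\[
  W_1=\Vms+\sum_{\ell=0}^L\Kc_\ell\big(m_0(\ell+1)\big),\qquad
  W_2=\Vms+\Kc_0\big(m_0\lceil\log_2(2/H)\rceil\big).
\]
They depend on $\kappa$, $c$ and the meshes, but not on $\Bc$, $\Cc$ or $t$.

\begin{theorem}\label{thm:high}
Let Assumptions~\ref{ass:basic} and~\ref{ass:mesh} hold, and let $k\ge k_0\log(2/H)$. Let $c>0$ and $b\in(-1,1]$. Suppose that $\Gc=0$, $|\Bc_h|_b\le M$ and $\norm{\Cc^*}_{\Lc(Z,H^c(\Omega))}\le M$. Then, for $W=W_1$ and for $W=W_2$,
\[
  \sup_{t>0}\norm{X_h(t)-X_W(t)}_{\Lc(L^2)}\le CH^{2+c+\min\{0,b\}}.
\]
Moreover, $\dim W_1\le CH^{-d}$. The space $W_2$ is spanned by at most $CH^{-d}\log^2(2/H)$ functions whose supports have diameter at most $CH\log^2(2/H)$. The constant $C$ is independent of $h$ and $H$, and depends on $\kappa$ only through $\alpha$ and $\beta$.
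\end{theorem}
\begin{proof}
We have $\dim W_1\lesssim H^{-d}\sum_\ell(\ell+1)^22^{-\ell d}\lesssim H^{-d}$. The claims on the spanning set of $W_2$ follow from $m,n\lesssim\log(2/H)$. For the supports of the functions in $\Vms$, it is understood here that $k$ is also bounded by a multiple of $\log(2/H)$.

Both spaces contain $\Vms$ and hence satisfy \eqref{eq:J}. By Section~\ref{sec:smooth}, $|\Cc_h^*|_s\lesssim1$ for $s=\min\{c,1/4\}>0$. Proposition~\ref{prop:abstract}, applied with the indices $b$ and $s$, and Lemma~\ref{lem:res} give
\[
  \norm{X_h(t)-X_W(t)}\lesssim(H+H^{1+b})\,\eps(\Cc_h^*).
\]
Since $\Cc_h^*=P_h\Cc^*$, it remains to show that $\eps(P_hf)\lesssim H^{1+c}$ when $\norm f_{H^c(\Omega)}\le1$.

By Lemma~\ref{lem:res} and \eqref{eq:poly}, $\eps(P_h(f-\Pi_0f))\lesssim H^{1+c}$. For $W_2$, Lemma~\ref{lem:krylov} gives $\eps(P_h\Pi_0f)\lesssim H^{2+c}$, which finishes this case.

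For $W_1$, write $\Pi_0f=\sum_{\ell=0}^Lq_\ell$, with $q_L=\Pi_Lf$ and $q_\ell=(\Pi_\ell-\Pi_{\ell+1})f\in\Pb_\ell$ for $\ell<L$. Then $\norm{q_\ell}\lesssim H_\ell^c$. For $\ell<L$ we have $(q_\ell,v)=(q_\ell,v-\Pi_{\ell+1}v)$, so $\norm{P_hq_\ell}_{-1}\lesssim H_\ell\norm{q_\ell}$. The same bound holds for $\ell=L$, because $H_L\simeq1$. Lemma~\ref{lem:krylov} now yields
\[
  \eps(P_h\Pi_0f)\lesssim\sum_{\ell=0}^L2^{-(2+c)(\ell+1)}(2^\ell H)^{1+c}\lesssim H^{1+c}.\qedhere
\]
\end{proof}

\begin{remark}
The space $W_1$ has the optimal dimension, but the patches on its coarsest levels are comparable to $\Omega$. The space $W_2$ needs only local problems, at the price of a logarithmic factor in the dimension.
\end{remark}

\section{Lower bounds}\label{sec:lower}
We now show that the order $\pi(b,c)$ in \eqref{eq:order} cannot be improved. The reason is that the Galerkin equation does not see any part of the data that is orthogonal to $W$. In this section, constants may depend on $t$.

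\begin{theorem}\label{thm:lower}
Let $\kappa$ be as in Assumption~\ref{ass:basic}, let \eqref{eq:stable} hold and let $\Gc=0$. Fix $t>0$, $b\in(-1,1]$ and $c>-1$. There is a constant $C$ with the following property. If $N\ge C$, $h\le C^{-1}N^{-1/d}$, and $W\subset V_h$ has dimension at most $N$, then there are operators $\Bc$ and $\Cc$, with $U=Z=\R$, such that
\[
  \norm{X_h(t)-X_W(t)}_{\Lc(L^2)}\ge C^{-1}N^{-\pi(b,c)/d}.
\]
They satisfy $|\Bc_h|_b\le C$, as well as $|\Cc_h^*|_c\le C$ if $c\le1$, and $\norm{\Cc^*}_{\Lc(Z,H^c(\Omega))}\le C$ if $c>0$.

Under the same conditions on $N$ and $h$, the fixed data $\Bc=0$ and $\Cc=I$ give $\norm{X_h(t)-Y}\ge C^{-1}N^{-2/d}$ for every self-adjoint operator $Y$ on $V_h$ of rank at most $N$.
\end{theorem}
\begin{proof}
Let $\rho=N^{-1/d}$, with $N$ so large that $\rho^2\le t/4$.

\emph{A slowly varying function.} Let $e_1$ be a normalized eigenfunction of $A$ for $\lambda_1$. The Rayleigh quotient of the projection of a fixed test function shows that $\lambda_1\simeq1$ for small $h$. Thus $e_1$ lies in a fixed bounded subset of $H^1(\Omega)$, which is precompact in $L^2$. We can therefore pick $g$ from a fixed finite subset of $C_c^\infty(\Omega)$ such that $\norm{g-e_1}\le1/2$. Then $\mu:=(g,e_1)\in[1/2,3/2]$.

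\emph{An oscillating function.} Choose $N+2$ disjoint congruent cubes in $\Omega$ with side length $\simeq\rho$. Place in each a rescaled copy of a fixed nonzero test function of mean zero. The span of these copies contains a function $\phi$ with $\norm\phi=1$ that is orthogonal to $W$ and to $e_1$. Scaling and interpolation give $\norm\phi_{H^s(\Omega)}\le C_s\rho^{-s}$ for $s\ge0$. Poincar\'e's inequality on the cubes gives $|(\phi,v)|\lesssim\rho\norm{\nabla v}$.

The projection $\phi_h=P_h\phi$ is also orthogonal to $W$ and $e_1$. It satisfies $\norm{\phi_h}_{-1}\lesssim\rho$ and, by \eqref{eq:stable}, $\norm{\phi_h}_1\lesssim\rho^{-1}$. So \eqref{eq:mult} gives $|\phi_h|_s\lesssim\rho^{-s}$ for $|s|\le1$. Since $\norm{\phi-\phi_h}\lesssim h/\rho$, we may assume that $\norm{\phi_h}\ge1/2$. Put $\chi(r)=(\e^{-rA}\phi_h,\phi_h)>0$. Jensen's inequality gives $\chi(r)\ge\norm{\phi_h}^2\exp(-r\norm{\phi_h}_1^2/\norm{\phi_h}^2)$. Therefore
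\begin{equation}\label{eq:chi}
  \chi(r)\gtrsim1\quad(0\le r\le2\rho^2),\qquad\int_0^\infty\chi\dd r=\norm{\phi_h}_{-1}^2\lesssim\rho^2.
\end{equation}
The bounds on $e_1$, $g$, $\phi$ and $\phi_h$ show that the data in the following three cases have the stated norms.

\emph{The case $c\le\min\{0,b\}$.} Take $\Bc=0$ and $\Cc v=\rho^c(v,\phi)$. Then $X_W=0$, whereas
\[
  (X_h(t)\phi_h,\phi_h)=\rho^{2c}\int_0^t\chi^2\dd r\gtrsim\rho^{2+2c}.
\]

In the other two cases we use $\Cc_\pm v=(v,g\pm\rho^c\phi)$. These operators agree on $W$ and hence give the same $X_W$. It thus suffices to bound the difference of the two reference solutions $X_h^\pm(t)$ from below.

\emph{The case $c>0$, $b\ge0$.} Take $\Bc=0$. Since $\Cc_\pm\e^{-rA}e_1=\mu\e^{-\lambda_1r}$,
\[
  \big((X_h^+(t)-X_h^-(t))\phi_h,e_1\big)=2\mu\rho^c\int_0^t\e^{-\lambda_1r}\chi(r)\dd r\gtrsim\rho^{2+c}.
\]

\emph{The case $b<\min\{0,c\}$.} Take $\Bc u=(e_1+\rho^b\phi_h)u$ and $x_0=e_1$. The outputs are $\psi+(T_0+T_1\pm T_2)u$, where $\psi(r)=\mu\e^{-\lambda_1r}$, and $T_0,T_1,T_2$ are the convolution operators on $L^2(0,t)$ with the kernels
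\[
  \mu\e^{-\lambda_1r},\qquad\rho^b(\e^{-rA}\phi_h,g),\qquad\rho^{b+c}\chi(r).
\]
From $\norm{\e^{-rA}\phi_h}\le r^{-1/2}\norm{\phi_h}_{-1}$ and \eqref{eq:chi}, we get $\norm{T_1}\lesssim\rho^{1+b}$ and $\norm{T_2}\lesssim\rho^{2+b+c}$.

Let $(u_0,y_0)$ and $(u_1,y_1)$ be the optimal pairs of Lemma~\ref{lem:LS} for $T=T_0$ and $T=T_0+T_1$, respectively. The formulas $y=(I+TT^*)^{-1}\psi$ and $u=-T^*y$ show that the two pairs differ by $O(\rho^{1+b})$. Lemma~\ref{lem:LS}, with $T=T_0+T_1$, $\psi'=0$ and $T'=\pm T_2$, gives
\begin{align*}
  \big((X_h^+(t)-X_h^-(t))e_1,e_1\big)&=4(y_1,T_2u_1)+O(\norm{T_2}^2)\\
  &=4(y_0,T_2u_0)+\rho^{2+b+c}\,O(\rho^{1+b}+\rho^{2+b+c}).
\end{align*}
The pair $(u_0,y_0)$ belongs to the scalar problem $\dot\xi=-\lambda_1\xi+u$, $\xi(0)=1$, with output $\mu\xi$. Thus $y_0=\mu\xi$ and $u_0(r)=-P(t-r)\xi(r)$, where $\dot P=\mu^2-2\lambda_1P-P^2$ and $P(0)=0$. It follows that $y_0>0$ and $u_0<0$ on $[0,t)$. As $(\lambda_1,\mu)$ lies in a fixed compact subset of $(0,\infty)^2$, we have $y_0\gtrsim1$ and $-u_0\gtrsim1$ on $[0,t/2]$. The kernel of $T_2$ is positive, so
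\[
  -(y_0,T_2u_0)\gtrsim\rho^{b+c}\int_{t/4}^{t/2}\int_0^{\rho^2}\chi(r')\dd r'\dd r\gtrsim\rho^{2+b+c}.
\]
Because $b,c>-1$, this term dominates the remainder for large $N$.

The three cases cover all pairs $(b,c)$. For the last statement, let $W$ be the range of $Y$. Then $Y\phi_h=0$, while $(X_h(t)\phi_h,\phi_h)=\int_0^t\chi(2r)\dd r\gtrsim\rho^2$.
\end{proof}

With $N\simeq H^{-d}$, these bounds match Theorem~\ref{thm:main} for $\Gc=0$, and Theorem~\ref{thm:high} for $W_1$. The last statement shows that the term $H^2$ in \eqref{eq:new} cannot be improved even by a space of that dimension adapted to the data.

\section{Applications and future work}\label{sec:general}

\subsection{Boundary control and mean-value outputs}
Let $\Gc=0$. For Neumann control with $\Cc\in\Lc(L^2,Z)$, Theorem~\ref{thm:main} gives the order $3/2$ in $\Lc(L^2)$. This answers the question on boundary control in \cite{MPS} for such problems.

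If the output is a mean value over a Lipschitz subdomain and \eqref{eq:stable} holds, then $c=1/2$ and the order is two. This is the situation in Examples~4 and~5 of \cite{MPS}, where such behaviour was observed but was not covered by the theory.

For distributed control with mean-value outputs, as in Examples~1--3 of \cite{MPS}, the theorem gives the order $5/2$. The slopes reported there are about two. The patch sizes of those runs are not stated, so we cannot tell whether they meet our condition on $k$, and we have not repeated the computations.

\subsection{Algebraic Riccati equations}
Let $\Gc=0$. Since $-A_W$ is stable on $W$, the operator $X_W(t)$ converges as $t\to\infty$ to the unique nonnegative stationary solution of \eqref{eq:DREW} on $W$ \cite{BDDM}. Our upper bounds are independent of $t$. Hence Theorem~\ref{thm:main} with $\Gc=0$ and Theorem~\ref{thm:high} hold unchanged for the algebraic Riccati equations.

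\subsection{Remaining questions}
We have not shown that the terms involving $\Gc$ in Theorem~\ref{thm:main} are sharp, and Theorem~\ref{thm:high} does not treat terminal costs. Dirichlet boundary control corresponds to $b<-1$ and lies outside our framework. Finally, the constants in Section~\ref{sec:high} have not been optimized, and an efficient implementation would require well-conditioned bases for the enriched spaces.

\end{document}
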